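# How Much Membership Privacy Can Temporal Drift Buy? Sharp Limits for Monotone Summary Statistics of Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who attacks a published study often holds a later measurement of the target rather than the one the study used. Berrang, Ryan and Wooldridge found that this temporal drift weakens membership inference on means and standard deviations. We ask which statistic a study should publish to gain the most from drift, and how large the gain can be. We assume independent Gaussian features, stationary Gaussian drift with fixed correlation $\rho\in(0,1)$, and an adversary who knows the cohort's distribution. The study has $n$ members and publishes one deterministic, symmetric, monotone, nondegenerate statistic per feature.

Without drift, $O(n\log n)$ features suffice to attack every such statistic. With drift, the largest number of features that a study can force the adversary to use has order
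$$\Psi(n)=n^{2/(1+\rho^2)}(\log n)^{\rho^2/(1+\rho^2)},$$
and the sample maximum attains it. We find the limiting optimal ROC curve for every order statistic. We also determine the trade-off with accuracy: among monotone location estimators with standard error at most $s\ge n^{-1/2}$, the best threshold has order $\min\{n^2s^2,\Psi(n)\}$. A noise-free blend of the mean and the maximum attains it.

## 1 Introduction

Membership inference attacks (MIAs) decide from published statistics whether a target took part in a study. If the study reports the means of $m$ independent features over $n$ people, they succeed once $m$ is large compared with $n$ [12, 17]. Most analyses give the adversary the very record that entered the study. Berrang, Ryan and Wooldridge [5] dropped this assumption. On longitudinal microRNA data, a later sample of the target brought the standard attacks close to guessing, and the authors asked whether drift could be used as a defense.

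For means the answer is modest: a sample with correlation $\rho$ to the original multiplies the required number of features by $\rho^{-2}$. But a study can also report a median, a percentile or an extreme value. This suggests a question that, to our knowledge, has not been posed: *which summary statistic does drift protect best, and by how much?*

**Contributions.** We work with independent Gaussian features, stationary Gaussian drift, a known cohort distribution and one symmetric statistic per feature.

- **A ceiling on what drift can provide.** Every monotone nondegenerate statistic can be attacked with $O(\Psi(n))$ features, and the maximum requires that many. With exact data, $O(n\log n)$ features always suffice. The best general bound under drift that we can extract from earlier work is $O(n^2/\log n)$ [13].
- **The optimal attack on every percentile.** We give the likelihood ratio and its limiting ROC curve for all ranks, from the median to the extremes.
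- **The privacy–accuracy frontier.** We determine it, up to constants, for monotone location estimators. Until the ceiling is reached, a deterministic estimator protects as well as a mean with added Gaussian noise of the same accuracy.
- **The error of synthetic drift.** Replacing real drift by variance-matched noise understates the threshold by a constant factor for means and by a power of $n$ for extremes.

**Takeaway.** In this model, the choice among monotone statistics gains at most a logarithmic factor over the mean when the adversary has exact data. Under drift it gains a power of $n$, and we determine that power.

**Paper outline.** Sections 2 and 3 give the definitions and the threat model. Section 4 states the theorems, and Section 5 applies them to synthetic drift. Sections 6 and 7 discuss earlier work and limitations. Appendix A contains the proofs.

## 2 Background

### 2.1 Summary Statistics

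A *summary* is a measurable function $T:\mathbb R^n\to\mathbb R$ that is invariant under all permutations of its arguments. It is

- *monotone* if it is nondecreasing in each argument;
- *$\beta$-nondegenerate* if $\beta\le \Pr(T>t)\le1-\beta$ for some $t$, when evaluated on a random pool;
- a *location summary* if $T(x_1+a,\dots,x_n+a)=T(x)+a$ for all $a$.

Means, trimmed means, percentiles and extremes are monotone location summaries. Nondegeneracy only excludes statistics that are almost constant. Every summary with a continuous distribution is $\frac12$-nondegenerate.

### 2.2 Membership Inference as a Hypothesis Test

Let $P$ and $Q$ be the laws of the adversary's view of one feature for a member and a non-member. Write $d(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, and define the *tracing threshold*
$$m^*(T)=d(P,Q)^{-2}.$$
For $m$ independent features and equal priors, the standard Hellinger bounds give
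$$\tfrac12\Big(1-\sqrt{m/m^*}\Big)\le\text{min error}\le\tfrac12e^{-m/(2m^*)}.$$
Thus every attack fails when $m\ll m^*$, and the likelihood-ratio test succeeds when $m\gg m^*$.

**Notation.** The standard normal density and distribution function are $\varphi$ and $\Phi$. We assume $n\ge4$. Positive constants $c,C$ may depend on $\rho$ and $\beta$, and $\asymp$ denotes equality up to such constants. We put
$$r=\rho^2,\qquad \gamma=\frac1{1+r},\qquad \Psi(n)=n^{2\gamma}(\log n)^{1-\gamma}.$$

## 3 Threat Model

**Setting.** As in the theoretical model of [5], features are independent, and feature $j$ has law $\mathcal N(\mu_j+\delta_j,\sigma_j^2)$ in the cohort. The adversary knows these parameters, so we standardize each feature to $\mathcal N(0,1)$. For each feature the study publishes $T(X_1,\dots,X_n)$ and nothing else.

Non-members come from the same cohort distribution. They are the "transferred individuals" of [5], so shared disease traits give no evidence of membership.

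**Relaxation: a drifted sample.** For each feature the adversary sees a later value $V$ of the target.

- Under $H_1$ the target is a member, say the first, and $V=\rho X_1+\sqrt{1-r}\,Z$ with $Z$ an independent standard normal.
- Under $H_0$, $V$ is standard normal and independent of the pool.

The drift is stationary: individuals change while the cohort's distribution stays the same. The adversary knows $\rho$. The case $\rho=1$ is exact data.

## 4 Theoretical Analysis

Our first theorem bounds all monotone summaries at once, with no smoothness assumption.

**Theorem 4.1 (Drift Ceiling).** *Fix $\beta\in(0,\frac12]$, and let $T$ be a monotone $\beta$-nondegenerate summary.*

1. *For fixed $\rho\in(0,1)$, we have $m^*(T)\le C\,\Psi(n)$. The sample maximum has $m^*\asymp\Psi(n)$.*
2. *For $\rho=1$, we have $m^*(T)\le C\,n\log n$.*

The upper bounds hold even if the adversary reads only one bit $\mathbf 1\{T>t\}$ per feature.

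For order statistics we obtain the constants. Let $X,X'$ be jointly Gaussian standard normals with correlation $r$, and set
$$K(a,b)=\Pr\big(\Phi(X)\le a,\ \Phi(X')\le b\big)-ab .$$

**Theorem 4.2 (Optimal Attack on Percentiles).** *Fix $\rho\in(0,1)$. Let $T$ be the $k$-th smallest or $k$-th largest value, for any sequence $1\le k=k(n)\le(n+1)/2$. Put $q=k/(n+1)$ and*
$$\Lambda=b_k\,\frac{K(q,q)}{n\,q(1-q)},\qquad b_k=\frac{(k-1+\gamma^2)\,\Gamma(k+2\gamma-2)}{k^{2\gamma-1}\,\Gamma(k)} .$$
*As $n\to\infty$,*
$$m^*(T)\sim\frac4\Lambda\asymp n\,q^{-(1-r)/(1+r)}\big(\log(1/q)\big)^{r/(1+r)}.$$
*If $m\Lambda\to\lambda\in(0,\infty)$, the optimal true-positive rate at false-positive rate $\alpha$ tends to $\Phi(\Phi^{-1}(\alpha)+\sqrt\lambda)$. The optimal AUC tends to $\Phi(\sqrt{\lambda/2})$.*

The maximum is a poor estimator of location, but a small amount of it can hide the mean. Let $e_n$ be the expected maximum of $n$ standard normals. For $\varepsilon\in[0,1]$, define
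$$T_\varepsilon(x)=(1-\varepsilon)\,\bar x+\varepsilon\,\big(\max_i x_i-e_n\big).$$
This is an unbiased monotone location summary. In the original units, its bias correction uses $\sigma_j$ but not the cohort mean.

**Theorem 4.3 (Privacy–Accuracy Frontier).** *Fix $\rho\in(0,1)$, and let $s\ge n^{-1/2}$. Over all monotone location summaries with variance at most $s^2$,*
$$\sup_T\ m^*(T)\asymp\min\{n^2s^2,\ \Psi(n)\}.$$
*Some $T_\varepsilon$ attains this order.*

> **Assumptions and Tightness of Theorems 4.1–4.3**
>
> **Monotonicity.** The parity of the number of positive values is symmetric and nondegenerate. It is independent of each single member, so $m^*=\infty$.
>
> **Full symmetry.** The tribes function [4] of the signs is monotone and invariant under a transitive group. Its influences have order $(\log n)/n$, which gives $m^*\asymp n^2/\log^2n\gg\Psi(n)$.
>
> **No added randomness.** A mean with added Gaussian noise and total variance $s^2$ has correlation $\rho/(ns)$ with $V$. Its threshold has order $n^2s^2$, with no ceiling.
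>
> **Marginals.** Theorems 4.1 and 4.2 are invariant under strictly increasing transformations of each feature. They therefore also cover log-normal expression levels.

### 4.1 Special Cases

**Central statistics.** The mean has correlation $\rho/\sqrt n$ with $V$, so $m^*\sim4n/r$. For the median, $K(\frac12,\frac12)=\arcsin(r)/(2\pi)$ gives $m^*\sim2\pi n/\arcsin r$. Drift contributes a constant factor in both cases.

**Extremes.** With exact data, every order statistic has $m^*\le n$. Indeed, the event $V=T$ has probability $1/n$ for a member and $0$ for a non-member. Under drift, the minimum and the maximum each have
$$m^*\sim\frac{4\sqrt{1-r^2}\,(4\pi)^{1-\gamma}}{\Gamma(2\gamma-1)}\,\Psi(n).$$

**The corner of the frontier.** The two terms in Theorem 4.3 meet at
$$s_*=\big(\sqrt{\log n}\,/\,n\big)^{r/(1+r)}.$$
For $s\le s_*$, the blend matches Gaussian noise addition up to constants. Beyond $s_*$, giving up accuracy gains no further order of protection within the monotone class.

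### 4.2 Interpretation

The intuition for the maximum is regression to the mean. The member who sets it has a value near $\sqrt{2\log n}$. Their later value is near $\rho\sqrt{2\log n}$, a level that roughly $n^{1-r}$ out of any $n$ people also reach. The maximum therefore fluctuates without pointing clearly to anyone, and $T_\varepsilon$ uses this fluctuation in place of added noise.

The ceiling rests on an isoperimetric inequality (Lemma A.3). A monotone symmetric statistic must respond to a single member's value somewhere between the quantiles of order $1/n$ and $1-1/n$. Drift hides that response best at the two ends of this range.

> **Theoretical Findings**
>
> Under Gaussian drift, percentiles realize every threshold exponent from $1$ to $2/(1+\rho^2)$, and no nondegenerate monotone summary exceeds the latter. The top exponent is compatible with polynomially small estimation error.

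## 5 Evaluation of Synthetic Drift

This section is analytic; we report no experiments. Berrang et al. compare real drift with surrogates, including variance-matched noise and another person's drift vector.

In our model a drift increment has variance $2(1-\rho)$. Suppose we add independent Gaussian noise of that variance to the target's baseline, or equivalently the increment of an independent outsider. After rescaling, this is again the model of Section 3, with correlation
$$\tilde\rho=(3-2\rho)^{-1/2},\qquad \tilde\rho^{\,2}-\rho^2=\frac{(1-\rho)^2(1+2\rho)}{3-2\rho}>0 .$$
The surrogate thus has ceiling exponent $(3-2\rho)/(2-\rho)\le\frac32$. The true exponent approaches $2$ as $\rho\to0$.

**Table 1: Tracing thresholds at $\rho=\frac12$ as $n\to\infty$.**

| Published statistic | Stationary drift | Variance-matched surrogate |
|---|---|---|
| Mean | $\sim16n$ | $\sim8n$ |
| Median | $\approx24.9n$ | $\sim12n$ |
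| Rank $\lfloor\sqrt n\rfloor$ | $\asymp n^{13/10}(\log n)^{1/5}$ | $\asymp n^{7/6}(\log n)^{1/3}$ |
| Maximum | $\asymp n^{8/5}(\log n)^{1/5}$ | $\asymp n^{4/3}(\log n)^{1/3}$ |

At $\rho=0$ no attack can succeed, yet the surrogate retains $\tilde\rho^{\,2}=\frac13$. So swapping drift vectors can revive an attack even when everyone follows the same drift law. This agrees in direction with the experiments of [5]. It does not explain the differences they observe among surrogates.

## 6 Related Work

**MIAs on summary statistics.** Attacks on means and their analysis go back to Homer et al. [12] and Sankararaman et al. [17]. Backes et al. [2] carried them to microRNA data. The error bound in [5] concerns means and exact data. Dwork et al. [10] trace approximate means, and the $n^2s^2$ branch of Theorem 4.3 is the analogue of their trade-off. What is new there is its deterministic attainment and the point at which attainment stops. Bafna and Ullman [3] trace the identities of the top columns, which differ from the extreme values within a column. Recent work treats unknown covariance [11] and dependent attributes [15].

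**Imperfect knowledge of the target.** The closest theory is due to Azize and Basu [1], who quantify the effect of a misspecified target on attacks against the mean. They also sketch an extension to asymptotically linear estimators, including the median, and leave its proof open. The central-rank case of Theorem 4.2 has the form that their influence-function argument suggests. Extreme ranks and the optimization over summaries lie outside that argument.

**Influences and extremes.** Keller, Mossel and Sen [13] show that a Gaussian set of measure $p$ has a coordinate with geometric influence at least $c\,p(1-p)\sqrt{\log n}/n$. For a monotone set, this influence equals the covariance of its indicator with that coordinate. Together with Lemma A.2, this gives $m^*=O(n^2/\log n)$. Theorem 4.1 uses full symmetry to lower the exponent to its optimal value. The exponent $2/(1+r)$ for Gaussian joint tails is classical [14], and testing from a maximum resembles sparse mixture detection [7].

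**Broader privacy context.** Using randomness in the data in place of added noise is the idea behind noiseless privacy [6]. Theorem 4.3 measures how far it can go for monotone estimators under drift.

## 7 Conclusion

In the Gaussian model, drift raises the best tracing threshold of a nondegenerate monotone summary from at most order $n\log n$ to order $\Psi(n)$. The maximum reaches this ceiling, and blends of the mean and the maximum trace the whole privacy–accuracy frontier up to constants.

**Limitations and future work.** The guarantees average over targets and are not differential privacy. They are lost if the mean is published as well, or if the adversary obtains the original sample. A published maximum also reveals one person's value exactly. Our rates hold for fixed $\rho$, and their constants matter for small cohorts.

The form of the drift matters too. Suppose each value stays unchanged with probability $\rho$ and is otherwise redrawn. The correlation is still $\rho$, but the quantity $w$ in Lemma A.2 is $\rho^2$ times its exact-data value. The bound $O(n\log n)$ then applies again. Measuring the tail behavior of real drift, and treating correlated features, are the next steps.

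## A Proofs

### A.1 Three Lemmas

Unless stated otherwise, $0<\rho<1$, so $\frac12<\gamma<1$. Put $U_i=\Phi(X_i)$. Let $h_v$ be the density of $U_1$ given $V=v$ under $H_1$, and let $D_v(u)=\int_0^u(h_v-1)$.

Two copies of $X_1$ that are conditionally independent given $V$ have correlation $r$. Hence
$$K(a,b)=\mathbb E[D_V(a)D_V(b)].$$
The kernel is continuous and satisfies $K(1-a,1-b)=K(a,b)$. It is strictly positive on $(0,1)^2$, because the derivative of a bivariate normal distribution function in its correlation equals its density. Define
$$K_0(u)=\mathbb E D_V(u)^2,\qquad K_1(u)=\mathbb E D_V(u)D_V'(u),\qquad K_2(u)=\mathbb E D_V'(u)^2 .$$

Write $\bar u=\min(u,1-u)$ and $N(u)=u^{2\gamma}(\log(1/u))^{\gamma-1}$, so that $N(1/n)=1/\Psi(n)$. On $(0,\frac12]$, the ratio $N(u)/u^{2\gamma}$ increases and $N(u)/u^2$ decreases. Therefore
$$N(u)/N(q)\le\max\{(u/q)^{2\gamma},(u/q)^2\}\qquad(0<u,q\le\tfrac12).\tag{1}$$

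**Lemma A.1.** *Let $A=(4\pi)^{\gamma-1}(1+r)^{3/2}(1-r)^{-1/2}$.*

*(a) For $i=0,1,2$, we have $K_i(u)\sim\gamma^iA\,N(u)/u^i$ as $u\downarrow0$. On $(0,1)$, we have $K_0(u)\ge cN(\bar u)$ and $|K_i(u)|\le CN(\bar u)/\bar u^{\,i}$. The constant $C$ is locally uniform in $r\in(0,1)$.*

*(b) Fix $\nu\ge2$, and let $\gamma_\nu=1/(1+(\nu-1)r)$. Then $\|D'_V(u)\|_\nu\le C_\nu\bar u^{\gamma_\nu-1}$ and $\|D_V(u)\|_\nu\le C_\nu\bar u^{\gamma_\nu}$.*

*Proof.* By reflection we may take $u\le\frac12$. With $z=\Phi^{-1}(u)$, the bivariate normal formulas give
$$K_2(u)=\frac{e^{(1-\gamma)z^2}}{\sqrt{1-r^2}}-1,\qquad K_1(u)=\Phi\big(z\sqrt{2\gamma-1}\big)-u,\qquad K_0(u)=2\int_0^uK_1 .$$
Mills' ratio gives $e^{-z^2}\sim4\pi u^2\log(1/u)$. Substituting this yields the asymptotics of $K_2$ and $K_1$, and integrating yields that of $K_0$. The same substitution with the two-sided bound $\Phi(z)\asymp e^{-z^2/2}/(1+|z|)$, valid for $z\le0$, gives the locally uniform upper bounds. Positivity and continuity extend the lower bound to all $u$.

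For (b), we have
$$h_v(u)=(1-r)^{-1/2}\exp\Big(\frac{v^2}2-\frac{(v-\rho z)^2}{2(1-r)}\Big).$$
A Gaussian integral gives $\|h_V(u)\|_\nu=C_\nu e^{(1-\gamma_\nu)z^2/2}$. The first bound follows from $u\le e^{-z^2/2}$. The second follows by Minkowski's integral inequality. ∎

**Lemma A.2 (One bit).** *Let $f=\mathbf 1\{T>t\}$, and let $w=\operatorname{Var}(\mathbb E[f\mid V])$ under $H_1$. Then $m^*(T)\le1/w$. This holds for any drift under which $V$ has the same law under both hypotheses.*

*Proof.* Replacing $T$ by $f$ cannot increase $d$. Given $V$, the bit is Bernoulli with parameter $\mathbb E[f\mid V]$ under $H_1$ and $\mathbb Ef$ under $H_0$. Since $d$ dominates total variation, the squared distance between these laws is at least $(\mathbb E[f\mid V]-\mathbb Ef)^2$. Now average over $V$. ∎

**Lemma A.3 (Isoperimetry for symmetric monotone functions).** *Let $f:(0,1)^n\to[0,1]$ be symmetric and monotone. Let $U_1,\dots,U_n$ be independent and uniform, and put $g(u)=\mathbb E f(u,U_2,\dots,U_n)$. Then*
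$$\mathbb E|f-\mathbb Ef|\le\sqrt{\pi n}\int_{(0,1)}\sqrt{u(1-u)}\;dg(u).$$

*Proof.* First let $f$ be smooth on the closed cube. Take a standard Gaussian vector $G\in\mathbb R^{2n+2}$, and set
$$R_k=\frac{G_1^2+\dots+G_{2k}^2}{|G|^2},\qquad k=1,\dots,n.$$
These are normalized partial sums of $n+1$ independent exponentials. They therefore have the law of the uniform order statistics and are independent of $|G|$. Differentiation gives
$$|\nabla R_k|=2\sqrt{R_k(1-R_k)}\,/\,|G|.$$

Apply Pisier's Gaussian inequality $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\;\mathbb E|\nabla F|$ [16] to $F=f(R_1,\dots,R_n)$. This function is bounded and smooth away from the origin, with integrable gradient. We have $\partial_kf\ge0$ and $\mathbb E|G|^{-1}\le(\mathbb E|G|^{-2})^{1/2}=(2n)^{-1/2}$. Hence
$$\mathbb E|f-\mathbb Ef|\le\sqrt{\frac\pi n}\;\mathbb E\sum_{k}\partial_kf(R)\sqrt{R_k(1-R_k)} .$$
Because $f$ is symmetric, the sum is a symmetric function of $R$. We may thus replace $R$ by the unsorted sample. The expectation then equals $n\int\sqrt{u(1-u)}\,g'(u)\,du$, as required.

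For general $f$, let $f_\delta(u)=\mathbb Ef((1-\delta)u+\delta W)$. Here $W$ has i.i.d. coordinates with a smooth density compactly supported in $(0,1)$. These functions are smooth, symmetric and monotone, and they converge to $f$ in $L^1$. Integration by parts writes the integral in the lemma as
$$\int_0^1 g(u)\,\frac{2u-1}{2\sqrt{u(1-u)}}\,du .$$
The weight is integrable, and $g_\delta\to g$ boundedly in measure. So both sides pass to the limit. ∎

### A.2 Proof of Theorem 4.1

The claim about the maximum is the case $k=1$ of Theorem 4.2, proved independently below. We prove the upper bounds.

**Reduction to a quadratic form.** Choose $f=\mathbf 1\{T>t\}$ with mean $p\in[\beta,1-\beta]$, viewed as a function of the $U_i$. Let $\mu=dg$, a positive measure of mass at most $1$. Integration by parts gives $\mathbb E[f\mid V]-p=-\int D_V\,d\mu$. Hence
$$w=\iint K\,d\mu\,d\mu .\tag{2}$$

**Dyadic blocks.** Partition $(0,1)$ into the intervals $(2^{-l-1},2^{-l}]$, $l\ge1$, and their mirror images, counting the point $\frac12$ once. Write $l(I)$ for the level of a block $I$.

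Put $\eta=\beta^2/(4\pi)$. The left side of Lemma A.3 is $2p(1-p)\ge\beta$. Blocks with $2^{-l}\le\eta/n$ contribute at most $\sqrt{\pi\eta}=\beta/2$ to its right side. Thus
$$\frac\beta2\le\sqrt{\pi n}\sum_{I:\ 2^{l(I)}<n/\eta}2^{-l(I)/2}\mu(I).\tag{3}$$

**Drifted data.** For $a,b\in(u/2,u]$, monotonicity of the joint distribution function gives $K(a,b)\ge K_0(u/2)-u^2$. Since $u^2=o(N(u))$, this is at least $cN(u)$ for small $u$. Positivity and continuity handle the finitely many other levels, and reflection handles the mirror blocks.

Since $K\ge0$, equation (2) now gives $\mu(I)^2N(2^{-l(I)})\le Cw$ for every block. Substituting in (3),
$$\frac\beta2\le C\sqrt{nw}\sum_{l:\ 2^l<n/\eta}2^{l(\gamma-1/2)}\,l^{(1-\gamma)/2}\le C\sqrt{w\,\Psi(n)} .$$
The last step uses $\gamma>\frac12$. Lemma A.2 gives part 1.

**Exact data.** For $\rho=1$, equation (2) holds with $K(a,b)=\min(a,b)-ab$. This kernel is nonnegative and is at least $2^{-l-2}$ on the square of a level-$l$ block. Hence $\sum_I2^{-l(I)}\mu(I)^2\le4w$. The sum in (3) has $O(\log n)$ terms, so Cauchy–Schwarz gives $\beta/2\le C\sqrt{nw\log n}$. Lemma A.2 gives part 2. ∎

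### A.3 Proof of Theorem 4.2

**The likelihood ratio.** By reflection, consider the $k$-th smallest value. Then $Y=\Phi(T)$ has law $\mathrm{Beta}(k,n-k+1)$, whose density has logarithmic derivative
$$S(u)=\frac{k-1}u-\frac{n-k}{1-u}.$$
The likelihood ratio of the full data $(U_1,\dots,U_n,V)$ is $h_V(U_1)$. Under $H_0$ and given $Y=u$, the value $U_1$ equals $u$ with probability $1/n$. It is uniform on $(0,u)$ with probability $(k-1)/n$, and uniform on $(u,1)$ otherwise. Averaging $h_V(U_1)$ gives
$$\frac{dP}{dQ}=1+\xi,\qquad \xi=\frac{S(Y)D_V(Y)+D'_V(Y)}n .$$
All expectations below are under $Q$. We have $\mathbb E\xi=0$ and
$$\mathbb E\xi^2=n^{-2}\,\mathbb E\big[S^2K_0+2SK_1+K_2\big](Y).\tag{4}$$

Since $2(1-\gamma)<1$, we can fix $\nu\in(2,3)$ with $\nu(1-\gamma_\nu)<1$. Lemma A.1(b) gives
$$\mathbb E|\xi|^\nu\le Cn^{-\nu}\,\mathbb E\big[(|S(Y)|+1/\bar Y)^\nu\,\bar Y^{\nu\gamma_\nu}\big].\tag{5}$$
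We will show that
$$\mathbb E\xi^2\sim\Lambda,\qquad \mathbb E|\xi|^\nu=O\big(k^{-\nu/2}q^{\nu\gamma_\nu}\big).\tag{6}$$
By passing to subsequences, it suffices to treat constant $k$, and $k\to\infty$ with $q$ convergent.

**Constant $k$.** On $(\frac12,1)$ the density of $Y$ is at most $n^k2^{k-n}$, and the singularities of (4) and (5) at $1$ are integrable. This region contributes an exponentially small amount.

The density of $a=nY$ converges pointwise to the $\mathrm{Gamma}(k)$ density and is $O(a^{k-1}e^{-a/2})$. On $Y\le\frac12$ we have $|S(Y)|+1/Y=O(n(1+1/a))$. Since $\nu(1-\gamma_\nu)<1$, the right side of (5) is $O(n^{-\nu\gamma_\nu})$.

Now divide the bracket in (4) by $n^2AN(1/n)$. By Lemma A.1(a), it converges pointwise to $a^{2\gamma-2}(k-1+\gamma-a)^2$. By (1), it is $O\big((1+1/a)^2\max\{a^{2\gamma},a^2\}\big)$. Since $2\gamma-2>-1$, dominated convergence gives
$$\frac{\mathbb E\xi^2}{AN(1/n)}\to\int_0^\infty(k-1+\gamma-a)^2\,\frac{a^{k+2\gamma-3}e^{-a}}{\Gamma(k)}\,da=b_k\,k^{2\gamma-1}.$$
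As $K(q,q)\sim Ak^{2\gamma}N(1/n)$, this proves (6).

**Growing $k$.** The Beta moment formulas show that $Y/q\to1$ in probability. They also show that every fixed positive or negative moment of $Y/q$, $1-Y$ and $\bar Y/q$ stays bounded. Integration by parts against the Beta density gives
$$\mathbb ES^2=-\mathbb ES'=n(n-1)\Big(\frac1{k-2}+\frac1{n-k-1}\Big)\sim\frac n{q(1-q)} .$$
It also gives $\mathbb ES^4=-3\,\mathbb ES^2S'$. By Cauchy–Schwarz, $\mathbb ES^4\le9\,\mathbb E(S')^2=O(n^4/k^2)$. Hölder's inequality in (5) now yields the second part of (6).

By Lemma A.1(a) and continuity, $K_0(Y)/K_0(q)\to1$ in probability. By (1), this ratio is at most $C\max\{1,(Y/q)^2\}$, so it converges in $L^2$. Together with the bound on $\mathbb ES^4$, this gives
$$\mathbb E[S^2K_0](Y)\sim\frac{nK_0(q)}{q(1-q)}\asymp\frac{kN(q)}{q^2}.$$
Again by (1), $\mathbb EK_2(Y)=O(N(q)/q^2)$, which is smaller by a factor of order $k$. The cross term is negligible by Cauchy–Schwarz. Since $b_k\to1$, this proves (6).

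**The limiting test.** We have $\Lambda\asymp N(q)/k$, which gives the stated order. Moreover $\nu\gamma_\nu>2\gamma$, because $r<1$. Therefore
$$\frac{\mathbb E|\xi|^\nu}{\Lambda}=O\Big(k^{1-\nu/2}\cdot q^{\nu\gamma_\nu-2\gamma}(\log(1/q))^{1-\gamma}\Big)\to0 .$$
Indeed, both factors are bounded, and either $k\to\infty$ or $q\to0$.

For $x\ge-1$ we have $|(\sqrt{1+x}-1)^2-x^2/4|\le C|x|^\nu$. Hence $d(P,Q)^2\sim\Lambda/4$.

If $m\Lambda\to\lambda$, the independent copies $\xi_1,\dots,\xi_m$ satisfy Lyapunov's condition. So $\sum\xi_j\Rightarrow\mathcal N(0,\lambda)$, while $\sum\xi_j^2\to\lambda$ and $\max|\xi_j|\to0$ in probability. The log-likelihood ratio $\sum\log(1+\xi_j)$ thus converges to $\mathcal N(-\lambda/2,\lambda)$ under $H_0$. By Le Cam's third lemma [18], it converges to $\mathcal N(\lambda/2,\lambda)$ under $H_1$. The Neyman–Pearson lemma gives the ROC curve and the AUC. ∎

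### A.4 Proof of Theorem 4.3

**Upper bound.** A location summary can be written $T=\bar X+R$, where $R$ depends only on the residuals $X_i-\bar X$. So $R$ is independent of $\bar X$, and $T$ has a continuous density $p_T$. Theorem 4.1 applies with $\beta=\frac12$ and gives $m^*\le C\Psi(n)$.

By Chebyshev's inequality, some $t$ has $p_T(t)\ge3/(16s)$. Let $f=\mathbf 1\{T>t\}$. Symmetry and Gaussian integration by parts give
$$\sqrt w\ge\mathbb E[fV]=\rho\,\mathbb E[f\bar X]=\rho\,p_T(t)/n .$$
By Lemma A.2, $m^*\le Cn^2s^2$.

**Tools for the lower bound.** Write $H$ for differential entropy, $I$ for mutual information and $J$ for Fisher information about location. We use $d^2\le D_{\rm KL}\le\chi^2$ and two standard inequalities [9].

- For independent $\zeta_i$ and $\sum a_i^2=1$, the entropy power inequality gives
$$H\Big(\sum a_i\zeta_i\Big)\ge\sum a_i^2H(\zeta_i).\tag{7}$$
- For Gaussian $B$ independent of $\zeta$, de Bruijn's identity and the decrease of $J$ under convolution give
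$$H(\zeta+B)-H(\zeta)\le\tfrac12\operatorname{Var}(B)\,J(\zeta).\tag{8}$$

Let $M_j$ be the maximum of $j$ independent standard normals. It is known that $\mathbb EM_j^2=O(\log j)$ and $\operatorname{Var}M_j\le C_0/\log j$ for an absolute constant $C_0$ [8].

Put $\kappa=\varphi/\Phi$. Integrating by parts against the density $j\varphi\Phi^{j-1}$ gives
$$(j-1)\,\mathbb E[\kappa\psi](M_j)=\mathbb E[M_j\psi(M_j)-\psi'(M_j)]\tag{9}$$
whenever $\psi$ and $\psi'$ grow at most polynomially.

The negative second derivative of the log-density of $M_n$ is $1+(n-1)\kappa(t)(t+\kappa(t))$. The derivative of $t+\kappa(t)$ is the variance of a normal truncated above at $t$, and so lies in $(0,1)$. Applying (9) with $\psi=t+\kappa$ and then with $\psi=t$,
$$J(M_n)\le1+\mathbb EM_n^2+\frac{\mathbb EM_n^2-1}{n-1}=O(\log n).\tag{10}$$

We claim that for $0<\varepsilon\le1$,
$$\operatorname{Var}T_\varepsilon\le\frac1n+\frac{C_0\varepsilon^2}{\log n},\qquad \frac1{m^*(T_\varepsilon)}\le C\Big(\frac{\log n}{n^2\varepsilon^2}+\frac1{\Psi(n)}\Big).\tag{11}$$

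**Step 1: a representation of the pool.** Put $\theta=1-\varepsilon$. Let $G_1,\dots,G_n$ be independent standard normals with maximum $M$. Let $B\sim\mathcal N(0,(1-\varepsilon^2)/n)$ be independent of them, and set
$$X_i=G_i-\theta\bar G+B .$$
The residuals of $X$ equal those of $G$. Its mean $\varepsilon\bar G+B$ is independent of them and has law $\mathcal N(0,1/n)$. So $X$ is a standard normal sample. Dropping the constant $\varepsilon e_n$, we have under $H_1$
$$T_\varepsilon=\varepsilon M+B,\qquad V=W+\rho B,\qquad W=\rho(G_1-\theta\bar G)+\sqrt{1-r}\,Z .$$
The variance bound in (11) follows.

Let $W^\circ,M^\circ$ be copies of $W,M$ that are independent of each other and of $B$. Put $V^\circ=W^\circ+\rho B$ and $T^\circ=\varepsilon M^\circ+B$. This pair has the same marginals as $(V,T_\varepsilon)$. The triangle inequality and data processing give
$$d(P,Q)\le\sqrt{I(W;M)}+\sqrt{I(V^\circ;T^\circ)}.\tag{12}$$

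**Step 2: the second term.** The variable $V^\circ$ is standard normal, and its summand $W^\circ$ is Gaussian and independent of $(B,T^\circ)$. Applying (7) conditionally on $T^\circ$ gives $I(V^\circ;T^\circ)\le r\operatorname{Var}(B)\,I(B;T^\circ)$. By (8) and (10),
$$I(V^\circ;T^\circ)\le\frac1n\cdot\frac{J(M)}{2n\varepsilon^2}\le\frac{C\log n}{n^2\varepsilon^2}.$$
If $\varepsilon=1$, then $B=0$ and this term vanishes.

**Step 3: the first term.** Let $\tau^2=(1-r)/\log n$. Split the noise in $W$ using independent standard normals $Z_1,Z_2$, so that $W=W_1+W_2$ with
$$W_1=\rho\Big(1-\frac\theta n\Big)G_1+\sqrt{1-r-\tau^2}\,Z_1,\qquad W_2=-\frac{\rho\theta}n\sum_{i\ge2}G_i+\tau Z_2 .$$
Let $M'=\max_{i\ge2}G_i$. Then $M=\max(G_1,M')$, and $(G_1,W_1)$ is independent of $(W_2,M')$. The chain rule gives
$$I(W;M)\le I(W_1;M)+I(W_2;M\mid W_1)\le I(W_1;M)+I(W_2;M').$$

After rescaling, $W_1$ is a drifted copy of $G_1$ with squared correlation $r'=r+O(1/\log n)$. This $r'$ stays in a compact subset of $(0,1)$ depending only on $r$. The domination used for (4) with $k=1$ is uniform on such sets, by Lemma A.1(a). Changing $r$ by $O(1/\log n)$ changes $\Psi(n)$ by a bounded factor. Since $D_{\rm KL}\le\chi^2$, we get
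$$I(W_1;M)\le C/\Psi(n).$$

Given $M'=t$, the sum $\sum_{i\ge2}G_i$ is $t$ plus $n-2$ independent normals truncated above at $t$. The entropy of each is below that of a standard normal by
$$\Delta(t)=-\log\Phi(t)+\tfrac12t\kappa(t)\ge0 .$$
Since $\Phi(M')^{n-1}$ is uniform, (9) gives
$$\mathbb E\Delta(M')=\frac1{n-1}+\frac{\mathbb E(M')^2-1}{2(n-2)} .$$
Put $a=(\rho\theta/n)^2$ and $\sigma^2=\tau^2+(n-2)a$. Unconditionally, $W_2$ is Gaussian with variance $\sigma^2+a$. Applying (7) to $W_2/\sigma$ given $M'$ yields
$$I(W_2;M')\le\frac12\log\Big(1+\frac a{\sigma^2}\Big)+\frac{(n-2)a}{\sigma^2}\,\mathbb E\Delta(M')\le\frac{C\log^2n}{n^2}.$$
This is $O(1/\Psi(n))$ because $\gamma<1$. Together with (12), it proves (11).

**Step 4: choosing $\varepsilon$.** If $s^2\le2/n$, take $\varepsilon=0$. The mean has variance $1/n\le s^2$ and $m^*\ge cn\ge cn^2s^2/2$. Otherwise take
$$\varepsilon^2=\min\Big\{1,\frac{s^2\log n}{2C_0}\Big\}.$$
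By (11), the variance is at most $s^2$. Since $(\log n)/n^2=O(1/\Psi(n))$, (11) also gives
$$\frac1{m^*(T_\varepsilon)}\le C\Big(\frac1{n^2s^2}+\frac1{\Psi(n)}\Big).$$
This matches the upper bound. ∎
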